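# On the Logarithmic Value of Machines in One-Shot Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-shot distributed learning, each of $m$ machines summarizes its $n$ observations in one message, and a central node estimates the $p$-dimensional risk minimizer from these messages. We determine the best error of any such scheme for quantile regression, Huber regression and related tasks, with Gaussian predictors and an unknown conditional law of the response. Let $p,n\to\infty$ with $p/n\to\kappa$, where $\kappa$ is below a fixed constant, and allow arbitrary messages of $o(p^2)$ bits. Uniformly in $\kappa$ and $m$, the minimax mean squared error is of order
$$\frac{\kappa}{m}+\Big(\frac{\kappa}{\log(em/\kappa)}\Big)^{r},$$
where $r$ is the combined smoothness of the loss and the noise density. For quantile regression with a Lipschitz density, $r=2$. Thus, beyond an explicit threshold, additional machines help only logarithmically. The lower bound covers all local procedures and all merging rules. It is attained by averaging a suitably extrapolated local estimator. We also show that the error cannot decay polynomially in $m$ for any convex Lipschitz loss that is not an entire function.

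## 1 Introduction

The cheapest way to learn from $N=nm$ observations stored on $m$ machines is to communicate once. Typically each machine fits the model, and the fits are averaged. Rosenblatt and Nadler (2016) asked how much accuracy this costs, in what sense it is optimal, and how many machines it can support. For fixed $p$ and $m$ they showed that it costs nothing to first order. For $p/n\to\kappa\in(0,1)$ they studied linear models with independent noise, and found a mean squared error (MSE) that decays like $1/m$ and exceeds the centralized one by a moderate factor.

That conclusion rests on a symmetry of the model which makes the local estimators unbiased. Their simulations of non-linear models show much larger losses, for which no high-dimensional theory was available. This leaves three questions about risk minimization without a correctly specified model. (i) Can a better local estimator, or a better merging rule, restore the $1/m$ decay? (ii) If not, what is the best possible error? (iii) Does averaging attain it?

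We answer these questions for regression with a convex Lipschitz loss of finite smoothness. The best error is the centralized error plus a term that decays like a power of $1/\log m$, and averaging attains it. The reason is that a single machine knows the parameter only up to an error of norm about $\sqrt\kappa$. It therefore sees each residual blurred by Gaussian noise with variance of order $\kappa$. The central node may learn the parameter much more precisely, but by then the messages have been sent, and it is left with a deconvolution problem.

Earlier work on averaging analyzes particular estimators. Zhang et al. (2013) bound the MSE for smooth losses and reduce the bias by subsampling. Dobriban and Sheng (2021) compute the high-dimensional efficiency of weighted averages of least squares fits. Volgushev et al. (2019) show that averaged quantile regression supports only a limited number of machines, and Chen et al. (2019) lift this restriction by using several rounds. Higher-order bias corrections apply to smooth problems with $p=o(n)$ (Lin et al., 2024; Chang and Kuchibhotla, 2026). None of these results excludes a better one-shot method.

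Existing bounds for arbitrary protocols address other obstacles. In dense parametric models they show that about $p$ bits per machine are needed (Duchi et al., 2014; Barnes et al., 2020). Arjevani and Shamir (2015) prove a one-round bound of order $p^2$ bits for worst-case quadratic objectives. Salehkaleybar et al. (2019) treat unstructured smooth convex losses, where the rate exponent deteriorates with $p$. To our knowledge, neither the logarithmic barrier below nor its attainability was known.

Section 2 sets up the problem. Section 3 gives the minimax rate and a finite-sample lower bound for every convex Lipschitz loss. Section 4 constructs the optimal local estimator. Section 5 addresses the choice of $m$, and Section 6 concludes. Proofs are in the appendices.

## 2 Problem Setup

Let $(X,Y)\in\mathbb R^p\times\mathbb R$ have an unknown law. We wish to estimate the minimizer $\theta^*$ of
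$$R(\theta)=\mathbb E f(Y-X'\theta).$$

**Assumption Set 1 (loss).**

- **A1.** $f$ is convex, and its right derivative $\psi$ is non-constant with $|\psi|\le1$.
- **A2.** For an integer $k\ge1$, the $k$-th distributional derivative of $\psi$ is a finite signed measure with at least one atom.

Fix $s\ge1$ and a constant $K$ that is sufficiently large in terms of $f$ and $s$. Write $\varepsilon^*=Y-X'\theta^*$.

**Assumption Set 2 (distribution).**

- **B1.** $X\sim\mathcal N(0,\Sigma)$, with unknown $K^{-1}I\preceq\Sigma\preceq KI$.
- **B2.** $\|\theta^*\|\le K$, $\mathbb E(\varepsilon^*)^2\le K$, and $H:=\nabla^2R(\theta^*)\succeq K^{-1}I$.
- **B3.** For every $x$, the conditional density of $\varepsilon^*$ given $X=x$ has Hölder norm of order $s$ at most $K$.

Condition B3 means that the derivatives up to order $\lceil s\rceil-1$ are bounded by $K$, and that the last one is Hölder with exponent $s-\lceil s\rceil+1$ and constant $K$. For $s=1$ the density is bounded and Lipschitz. We do not assume that $\varepsilon^*$ is independent of $X$. Denote the resulting class of laws by $\mathcal P$.

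Each machine holds $n$ independent observations. In a *one-shot protocol*, each machine sends a string of $B$ bits, computed from its own data and from shared randomness. The central node outputs any function $\hat\theta$ of the strings and the randomness. Computation is unrestricted. We study
$$\mathcal E=\mathcal E(n,p,m,B)=\inf_{\text{protocols}}\ \sup_{\mathcal P}\ \mathbb E\|\hat\theta-\theta^*\|^2 .$$

Throughout, $Z$ is an independent standard normal variable with density $\varphi$. Positive constants $c,C,\dots$ depend only on $f,s,K$, and unnumbered ones may change from line to line.

## 3 The High-Dimensional Error of One-Shot Learning

### 3.1 The Minimax Rate

**Theorem 1.** *Assume A1–A2 and let $r=s+k$. There are constants $\kappa_0,c,C$ such that the following holds for all $\kappa\in(0,\kappa_0]$ and all $m\ge1$. If $p\to\infty$ with $p/n\to\kappa$, $B/p\to\infty$ and $B/p^2\to0$, then*
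$$c\,\rho(\kappa,m)\le\liminf\mathcal E\le\limsup\mathcal E\le C\rho(\kappa,m),\qquad 
\rho(\kappa,m):=\frac\kappa m+\Big(\frac{\kappa}{\log(em/\kappa)}\Big)^{r}.$$
*The upper bound is attained by averaging one vector from each machine.*

The first term is the centralized rate $p/N$. The second is the price of communicating only once.

**Scope.** The absolute, quantile and $\epsilon$-insensitive losses have $k=1$. Huber's loss has $k=2$. With a Lipschitz conditional density, and $L=\log(em/\kappa)$, we obtain:

| Loss | Minimax one-shot MSE | Largest $m$ with the centralized rate |
|---|---|---|
| Absolute, quantile | $\kappa/m+\kappa^2/L^2$ | $\kappa^{-1}\log^2(1/\kappa)$ |
| Huber | $\kappa/m+\kappa^3/L^3$ | $\kappa^{-2}\log^3(1/\kappa)$ |

**Optimality of averaging.** The rate is the same for every budget $p\ll B\ll p^2$. Sending many gradients, low-rank Hessian sketches or a vanishing fraction of the raw data gains at most a constant factor over the best average. The same holds for any non-linear merging rule.

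### 3.2 A Lower Bound for Every Loss

The obstruction is measured by the high frequencies of $\psi$. Define
$$a(\omega)=\big|\mathbb E\,\psi(Z)\big(e^{i\omega Z}-e^{-\omega^2/2}\big)\big| .$$

**Theorem 2.** *Assume A1. There are constants $c,C_0$ such that, if $p\le n$, $1\le B\le(p/m)^2$, and $\omega>0$ satisfies*
$$C_0\log\frac{eN}{p}\ \le\ \frac pn\,\omega^2\ \le\ \Big(\frac{p}{C_0\log(eN)}\Big)^{1/2},\tag{1}$$
*then*
$$\mathcal E\ \ge\ c\,\frac pN+c\,\omega^{-2s}a(\omega)^2 .$$

The hard distributions have $\Sigma=I$, and their noise density is within a factor $1+O(\omega^{-s})$ of the standard normal one. Slight misspecification is therefore enough.

Smoothing the loss in the usual ways does not restore a polynomial rate.

**Corollary 1.** *Assume A1 and fix $\kappa\in(0,1)$. Let $p/n\to\kappa$ and $1\le B=o(p^2)$. If $\liminf_p\mathcal E=O(m^{-\gamma})$ as $m\to\infty$ for some $\gamma>0$, then $f$ extends to an entire function.*

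In particular, no polynomial rate in $m$ is possible for the pseudo-Huber or log-cosh losses.

**Remark 1.** The Gaussian blurring of residuals appears in the fixed-point equations of El Karoui et al. (2013) and Donoho and Montanari (2016). El Karoui and Purdom (2018) use deconvolution to undo it when bootstrapping, and logarithmic rates are classical in Gaussian deconvolution (Carroll and Hall, 1988; Fan, 1991). Here, however, a machine holds its raw data, and we must prove that no short message can avoid the blur. As in Barnes et al. (2020), we bound the Fisher information of a message and apply the van Trees inequality (Gill and Levit, 1995). We obtain the Fisher information bound from a contour shift and a rotation argument with independent posterior samples. Such samples, or replicas, are a standard tool in high-dimensional Bayesian inference (Barbier et al., 2019).

## 4 An Optimal Averaging Scheme

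For $\lambda>0$, let
$$G_\lambda(\theta)=\mathbb E\,X\psi(Y+\sqrt\lambda Z-X'\theta)$$
be the negative gradient of the blurred risk. Each machine runs stochastic gradient descent (SGD), adding just enough noise to the responses to make the total blur a known quantity. It does so at several blur levels, and extrapolates toward zero blur.

### 4.1 Construction

Let $A$ and $A_1$ be large constants, fixed in the proofs. Define $T$ by $8A_1\kappa e^T=1$. Let $\varrho>0$ be a small mesh with $T/\varrho$ an integer, and set $t_l=l\varrho$.

At step $l=0,\dots,T/\varrho-1$, the machine takes four fresh batches, each of size $b_l=\lfloor A_1p\varrho e^{t_l}\rfloor$. This uses at most $p/(2\kappa)$ observations in total, which is less than $n$ for large $p$.

For a given $z\in[1.8,2.2]$, the machine keeps three iterates $\theta^1,\theta^2,\theta^3$, initialized at zero. They stay idle while $\lambda_l:=ze^{-t_l}>1$. Afterwards they are updated simultaneously. For $j\in\{1,2,3\}$, with $j',j''$ the other two indices:

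1. Let $\hat v$ be the mean of $X'(\theta^j-\theta^{j'})\,X'(\theta^j-\theta^{j''})$ over the fourth batch.
2. Let $\sigma^2$ be $\lambda_l-\hat v$, clipped to $[\lambda_l/2,\lambda_l]$.
3. With independent standard normal $Z_i$, set
$$\theta^j\leftarrow\theta^j+\frac{A\varrho}{b_l}\sum_{i\in\text{batch }j}X_i\,\psi(Y_i+\sigma Z_i-X_i'\theta^j).$$

Let $\theta(z)$ be the final value of $\theta^1$. All values of $z$ use the same batches and the same $Z_i$.

To extrapolate, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For an integer $d\ge r$ and a power series $g(u)=\sum_ig_iu^i$, let
$$\Lambda g=\sum_i\chi(i/d)\,g_i .$$
Let $u_0,\dots,u_{8d}$ be equally spaced from $-0.1$ to $0.1$, with Lagrange basis polynomials $\ell_j$. The machine reports
$$\tilde\theta=\sum_{j=0}^{8d}c_j\,\theta(2-2u_j),\qquad c_j=\Lambda\ell_j .$$
The central node computes the average $\bar\theta$ of the $m$ reports.

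### 4.2 Statistical Properties

As $p\to\infty$ and then $\varrho\to0$, the mean of $\theta(z)$ approaches $\Phi(ze^{-T})$, where $\Phi(e^{-t})=\mu(t)$ and
$$\dot\mu=A\,G_{e^{-t}}(\mu),\qquad\mu(0)=0.\tag{2}$$
The number of observations used up to blur level $\lambda$ is of order $p/\lambda$, so $\Phi$ is the mean learning curve of the algorithm. Extrapolation works because this curve continues to a half-plane of complex sample sizes.

**Proposition 1.** *Assume A1–A2 and B1–B3, and let $A$ be sufficiently large. For a constant $\alpha_0\ge1$, the function $\Phi$ extends holomorphically to $\{\lambda:\operatorname{Re}(1/\lambda)>\alpha_0\}$. On this set $\|\Phi(\lambda)-\theta^*\|\le C|\lambda|$. Moreover, there is a vector polynomial $P$ of degree at most $\lceil r/2\rceil$, with $P(0)=0$, such that*
$$\|\Phi(\lambda)-\theta^*-P(\lambda)\|\le C|\lambda|^{r/2}\Big(\frac{|\lambda|}{\operatorname{Re}\lambda}\Big)^{r+1}.$$

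**Theorem 3.** *Assume A1–A2. Let $\kappa\le\kappa_0$, $m\ge1$ and $d\ge r$, and let $\varrho$ be small enough in terms of these quantities. As $p/n\to\kappa$,*
$$\limsup_{p\to\infty}\ \sup_{\mathcal P}\ \mathbb E\|\bar\theta-\theta^*\|^2\le C\Big[\frac\kappa m+\frac{e^{Cd}\kappa^{3/2}}m+\Big(\frac\kappa d\Big)^r\Big].$$

Taking $d$ proportional to $\log(em/\kappa)$ gives the upper bound in Theorem 1.

**Remark 2.** Adding noise and extrapolating is the idea of SIMEX (Cook and Stefanski, 1994). Orlitsky et al. (2016) use smoothly truncated series to extrapolate species discovery curves by a logarithmic factor. Lu (2026) uses analytic continuation in a ridge parameter. Deterministic limits of high-dimensional SGD appear, for example, in Saad and Solla (1995). The difficulty here is that the learning curve depends non-linearly on an unknown conditional law, which Proposition 1 handles.

## 5 Practical Considerations

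**How many machines?** By Theorem 1, the ratio of the one-shot error to $\kappa/m$ stays bounded if and only if
$$m=O\big(\kappa^{1-r}\log^r(1/\kappa)\big).$$

Suppose next that $n$ is fixed by a memory limit and that we seek an MSE of $\epsilon\le\kappa$. Let $\epsilon_0=(\kappa/\log(1/\kappa))^r$. For $\epsilon\ge C\epsilon_0$, order $\kappa/\epsilon$ machines suffice, as if the data were pooled. For $\epsilon\le c\epsilon_0$, the required number satisfies
$$\log m\asymp\kappa\,\epsilon^{-1/r}.$$

**Is bias correction worthwhile?** The proof of Theorem 3 shows that averaging the uncorrected iterate $\theta(2)$ has MSE $O(\kappa/m+\kappa^2)$. For quantile regression with a Lipschitz density, no one-shot method improves this worst-case guarantee by more than a squared logarithm. Polynomial gains require $r>2$.

**More rounds.** Interaction removes the barrier. On the ball of radius $K$, inequality (B.1) below shows that projected minibatch SGD with a small constant step satisfies
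$$\mathbb E\|\theta_{l+1}-\theta^*\|^2\le(1-c)\,\mathbb E\|\theta_l-\theta^*\|^2+Cp/b_l .$$
Batches that grow geometrically, at a slow enough rate, give MSE $O(p/N)$ in $O(\log(eN/p))$ rounds with one vector per machine per round. Below the accuracy $\epsilon_0$, one should therefore add rounds before adding machines.

## 6 Discussion

**Insights.** In high dimensions, a one-shot protocol recovers how the noise depends on the predictors only up to frequency about $\sqrt{(n/p)\log(N/p)}$. The part of the loss above this frequency determines the remaining error. Averaging is an optimal merging rule up to constants, and the loss of accuracy comes from the single round.

**Future Research.** Our upper bound is asymptotic, requires $\kappa\le\kappa_0$, and uses weights designed for the proof. A practical finite-sample version is desirable, as is an extension to non-Gaussian predictors. Theorem 2 requires $B\le(p/m)^2$. Some restriction of this kind is necessary, since for fixed $p$ sufficiently many machines can succeed by forwarding raw observations. The sharp tradeoff for larger budgets remains open.

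## Appendix A. Proof of Theorem 2

In this appendix $\kappa=p/n$. By (1), both $p$ and $\omega$ are large when $C_0$ is large. Also $m\le p$. We bound a Bayes risk, so we may fix the protocol's randomness. We may also assume $\|\hat\theta\|\le K$.

For the term $p/N$, take $\Sigma=I$, independent standard normal noise, and $\theta^*\sim\mathcal N(0,I/N)$. Given all the data, the expected trace of the posterior covariance is at least $p/(2N)$, by Jensen's inequality. The event $\|\theta^*\|>K$ contributes at most $Ce^{-N}$ to the risk. Hence $\mathcal E\ge p/(4N)$. It remains to prove the second term, for which we may assume $a:=a(\omega)>0$.

### A.1 The Hard Family

Choose a phase $\phi$ such that
$$w(e)=\cos(\omega e+\phi)-e^{-\omega^2/2}\cos\phi$$
satisfies $\mathbb E\psi(Z)w(Z)=a$. Note that $\mathbb Ew(Z)=0$. Let $\eta=c_0\omega^{-s}$, where $c_0\le1/8$ is chosen last. Since $s\ge1$ and $\kappa\omega^2\ge1$,
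$$\eta\omega\le c_0,\qquad n\eta^2\le c_0^2\,p.\tag{A.1}$$

For $\beta,\delta\in\mathbb R^p$, let $X\sim\mathcal N(0,I)$ and $Y=X'\beta+\varepsilon$, where $\varepsilon$ has conditional density
$$q(e\mid x)=\varphi(e)\big(1+\eta\sin(\delta'x)\,w(e)\big).$$
Its Hölder norm of order $s$ is bounded uniformly in $\omega$, $\delta$ and $x$.

Let $h=\int\varphi\,d\psi>0$ and $g(\delta)=\mathbb EX\sin(\delta'X)=\delta e^{-\|\delta\|^2/2}$, so that $\|g\|\le1$. The function $t\mapsto\mathbb E[\psi(\varepsilon-t)\mid X]$ has a bounded second derivative, and its derivative at zero is $-h+O(\eta)$. Therefore
$$-\nabla R(\beta+v)=\eta a\,g(\delta)-hv+O(\eta\|v\|+\|v\|^2).$$
For small $c_0$, this vector points inward on the sphere $\|v\|=2\eta a/h$. By convexity the minimizer lies inside the sphere, and so
$$\theta^*=\beta+\frac{\eta a}{h}\big(g(\delta)+O(\eta)\big).\tag{A.2}$$
The Hessian there is at least $hI/2$. Thus the law belongs to $\mathcal P$ whenever $\|\beta\|\le K-1$.

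Give $\beta$ the prior $\mathcal N(0,I/n)$, with density $\pi$, and fix $\delta$ for now. Let $\mathcal D$ be the data of one machine, and $\mathbf X$ its design matrix. The score for $\delta$ is
$$S=S(\mathcal D,\beta)=\sum_{i=1}^nX_is_i,\qquad s_i=\frac{\eta\cos(\delta'X_i)\,w(\varepsilon_i)}{1+\eta\sin(\delta'X_i)\,w(\varepsilon_i)},\qquad\varepsilon_i=Y_i-X_i'\beta .$$
We have $|s_i|\le4\eta$ and $\mathbb E[s_i\mid X_i]=0$. Moreover, $S$ is independent of $\beta$ and has covariance at most $16\eta^2nI$. Expanding the square gives $\operatorname{Var}\|S\|^2\le C\eta^4n^2p$. Since $(x-2y)_+\le(x-y)_+^2/(4y)$ for $y>0$,
$$\mathbb E\big(\|S\|^2-32\eta^2np\big)_+\le C\eta^2n.\tag{A.3}$$

In the next two lemmas, $d=\lceil p/(8m)\rceil$, and the constants do not depend on $c_0$.

### A.2 A Machine Cannot Locate Its Score

**Lemma 1.** *Let $\Pi$ be a random orthogonal projection of rank at most $2d$, conditionally independent of $\beta$ given $\mathcal D$. Then $\mathbb E\|\Pi S\|^2\le C\eta^2np/m$.*

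*Proof.* After fixing auxiliary randomness, $\Pi$ is a function of $\mathcal D$. Consider the event
$$\|\mathbf X\|^2\le9n,\qquad p/2\le\|X_i\|^2\le2p\ \text{ for all }i,\qquad|X_i'X_j|\le n/\omega^2\ \text{ for all }i\ne j .$$
Since $n/\omega^2=p/(\kappa\omega^2)$, Gaussian tail bounds and (1) show that it fails with probability at most $N^{-2}$. As $\mathbb E[\|S\|^2\mid\mathbf X]\le16\eta^2\sum_i\|X_i\|^2$, its failure contributes at most $C\eta^2np/N$.

Condition on a design in this event, and put $Q=\mathbf X\Pi\mathbf X'$. Then
$$\|\Pi S\|^2=\sum_iQ_{ii}s_i^2+\sum_is_iW_i,\qquad W_i=\sum_{j\ne i}Q_{ij}s_j .$$
The first sum is at most $C\eta^2nd$.

Write $\mathbb Es_iW_i$ as an integral over $(y,\beta)$. It equals $\eta\cos(\delta'X_i)$ times the real part of
$$e^{i\phi}\iint\big(e^{i\omega\varepsilon_i}-e^{-\omega^2/2}\big)\,\varphi(\varepsilon_i)\,W_i\prod_{j\ne i}q(\varepsilon_j\mid X_j)\ \pi(\beta)\,d\beta\,dy .$$
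For fixed $y$, the matrix $Q$ does not depend on $\beta$. The integrand is entire in $\beta$, because each $s_jq(\varepsilon_j\mid X_j)$ is, and it has Gaussian decay. We may therefore shift $\beta$ to $\beta-i\tau X_i/n$, where $\tau=c_1\omega$ and $c_1\le1$ is a small constant.

This replaces $\varepsilon_j$ by $\varepsilon_j+ib_j$, where $b_j=\tau X_i'X_j/n$ satisfies
$$b_i\ge\tau\kappa/2,\qquad\sum_jb_j^2\le18\tau^2\kappa,\qquad|b_j|\le1/\omega\quad(j\ne i).$$
We express the shifted integral as an expectation under the original law, and bound its factors.

- The oscillating factor has modulus at most $2e^{-\omega\tau\kappa/2}$.
- The ratio of prior densities has modulus at most $e^{\tau^2\kappa}$.
- We have $|\varphi(\varepsilon_i+ib_i)|/q(\varepsilon_i\mid X_i)\le2e^{b_i^2/2}$.
- For $j\ne i$, the ratios $U_j=q(\varepsilon_j+ib_j\mid X_j)/q(\varepsilon_j\mid X_j)$ are independent, and have mean one by Cauchy's theorem. By (A.1), $|U_j-1|\le C|b_j|(1+|\varepsilon_j|)$. Hence $\mathbb E\prod_{j\ne i}|U_j|^2\le e^{C\tau^2\kappa}$.

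Let $\tilde W_i$ be the shifted value of $W_i$. For small $c_1$, the Cauchy–Schwarz inequality gives
$$|\mathbb Es_iW_i|\le C\eta\,e^{-c\kappa\omega^2}\,(\mathbb E|\tilde W_i|^2)^{1/2}.$$
In the strip $|\operatorname{Im}\varepsilon_j|\le1/\omega$, the derivative of $s_j$ is at most $C\eta\omega$. Thus $|\tilde W_i-W_i|\le C\eta\omega\|Q\|\|b\|\le C\eta n\omega^2$. Also, $\|Q\|\le9n$ gives $\sum_iW_i^2\le C\eta^2n^3$. Summing over $i$,
$$\sum_i|\mathbb Es_iW_i|\le C\eta^2n^2\omega^2e^{-c\kappa\omega^2}\le C\eta^2np\,\kappa^{-2}e^{-c\kappa\omega^2/2}.$$
By the left inequality in (1), this is at most $C\eta^2np/m$ when $C_0$ is large. ∎

### A.3 The Fisher Information of a Message

Let $M=M(\mathcal D)\in\{0,1\}^B$. Given $\beta$, its score for $\delta$ is $u(M,\beta)=\mathbb E[S\mid M,\beta]$. Put $J=\mathbb E\|u\|^2=\mathbb E\,u'S$.

**Lemma 2.** $J\le C\eta^2np/m$.

*Proof.* Draw $\beta_1,\dots,\beta_d$ independently from the posterior of $\beta$ given $\mathcal D$, and let $S_l=S(\mathcal D,\beta_l)$. Each pair $(\mathcal D,\beta_l)$ has the law of $(\mathcal D,\beta)$. Define
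$$V_l=\operatorname{span}(\delta,\beta_1,S_1,\dots,\beta_{l-1},S_{l-1}),\qquad V_l^+=V_l+\operatorname{span}(\beta_l).$$
Decompose $S_l=S_l^\parallel+S_l^\perp$ along $V_l^+$ and its orthogonal complement. The complement has dimension at least $p-2d\ge p/2$.

*The orthogonal part.* The joint law of all the $\beta_l$ and $S_l$ is invariant under orthogonal maps that fix $\delta$. Hence, given $\beta_1,S_1,\dots,\beta_{l-1},S_{l-1},\beta_l$, the vector $S_l^\perp$ is spherically symmetric in $(V_l^+)^\perp$.

For a fixed string $x$, let $\xi_l(x)$ be the cosine of the angle between $u(x,\beta_l)$ and $S_l^\perp$, or zero if either vector vanishes. A coordinate $\xi$ of a uniform unit vector in $\mathbb R^D$ satisfies $\mathbb Ee^{D\xi^2/4}\le\sqrt2$. Successive conditioning gives
$$\mathbb E\exp\Big(\frac p8\sum_l\xi_l(x)^2\Big)\le2^{d/2}.$$
Summing over the $2^B$ strings and applying Jensen's inequality, we get $\mathbb E\sum_l\xi_l(M)^2\le8(B+d)/p$. With (A.3) and $B\le(p/m)^2$, this yields
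$$\frac1d\sum_l\mathbb E\|S_l\|^2\xi_l(M)^2\le C\eta^2n\Big(\frac Bd+1\Big)\le C\eta^2np/m.\tag{A.4}$$

*The parallel part.* Fix $l$ and drop it from the notation. Let $\Pi$ project onto $V$, and put $\beta^\perp=\beta-\Pi\beta$. We claim that for a small constant $c_2$, the event $\mathcal B=\{\|\beta^\perp\|<c_2\|\beta\|\}$ has probability at most $2e^{-p}$.

Let $\mathbb P_0$ be the law of $(\mathcal D,\beta,V)$ when the noise is standard normal and $V$ is drawn from $\mathcal D$ by the same kernel as before. Under $\mathbb P_0$, given $(\mathcal D,V)$, the vector $\beta$ is Gaussian with covariance $(nI+\mathbf X'\mathbf X)^{-1}$. This matrix is at least $cI/n$, except with probability $e^{-3p}$. In that case, Anderson's inequality and the lower tail of the chi-squared law give $\|\beta^\perp\|^2\ge c\kappa$, except with probability $e^{-3p}$. Also $\|\beta\|^2\le C\kappa$, except with probability $e^{-3p}$. Thus $\mathbb P_0(\mathcal B)\le3e^{-3p}$. By (A.1),
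$$\mathbb E_0(d\mathbb P/d\mathbb P_0)^2\le(1+4\eta^2)^n\le e^p,$$
and the claim follows from Cauchy–Schwarz.

Outside $\mathcal B$, the identity $S'\beta^\perp=S'\beta-(\Pi S)'\beta$ gives
$$\|S^\parallel\|^2=\|\Pi S\|^2+\frac{(S'\beta^\perp)^2}{\|\beta^\perp\|^2}\le C\|\Pi S\|^2+C\frac{(S'\beta)^2}{\|\beta\|^2}.$$
Lemma 1 bounds the mean of the first term. The second has mean at most $C\eta^2n$, since $S$ and $\beta$ are independent. By (A.3), the event $\mathcal B$ contributes at most $C\eta^2n$. Hence
$$\mathbb E\|S_l^\parallel\|^2\le C\eta^2np/m.\tag{A.5}$$

Finally, $J=d^{-1}\sum_l\mathbb E\,u(M,\beta_l)'(S_l^\parallel+S_l^\perp)$. Cauchy–Schwarz with (A.4) and (A.5) gives $J\le C\sqrt J\,(\eta^2np/m)^{1/2}$. ∎

### A.4 Completing the Proof

Let $\delta\sim\mathcal N(0,I/p)$, independently of $\beta$, and reveal $\beta$ to the central node. Given $(\beta,\delta)$, the scores $u_1,\dots,u_m$ of the messages are independent and centered. By Lemma 2 and (A.1),
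$$\sum_j\mathbb E\|u_j\|^2\le C\eta^2np\le p^2$$
for small $c_0$. For any bounded function $\hat g$ of $\beta$ and the messages, integration by parts in $\delta$ gives
$$\mathbb E\big(\hat g-g(\delta)\big)'\Big(\sum_ju_j-p\delta\Big)=\mathbb E\operatorname{div}g(\delta)=\mathbb E(p-\|\delta\|^2)e^{-\|\delta\|^2/2}\ge p/2 .$$
The second factor has mean squared norm at most $2p^2$. Hence $\mathbb E\|\hat g-g(\delta)\|^2\ge1/8$.

Take $\hat g$ to be the projection of $h(\hat\theta-\beta)/(\eta a)$ onto the unit ball. By (A.2),
$$\frac18\le\frac{2h^2}{\eta^2a^2}\sup_{\mathcal P}\mathbb E\|\hat\theta-\theta^*\|^2+C\eta^2+4\,\mathbb P(\|\beta\|>K-1).$$
For small $c_0$ and large $K$, the last two terms sum to at most $1/16$. Therefore $\mathcal E\ge c\eta^2a^2$. ∎

## Appendix B. Proof of Proposition 1

Let $F(t)=F(t\mid X)=\mathbb E[\psi(\varepsilon^*-t)\mid X]$. Up to sign and reflection, $F^{(k)}$ is the convolution of the conditional density with the finite measure $\psi^{(k)}$. Since $|F|\le1$, interpolation shows that $F$ has bounded Hölder norm of order $r\ge2$. In particular, $|F'|\le C$, and $|F''|\le C$ almost everywhere. Moreover,
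$$\mathbb EXF(0)=0,\qquad\mathbb EXX'F'(0)=-H.$$

For $\operatorname{Re}\lambda>0$, let $\varphi_\lambda(y)=(2\pi\lambda)^{-1/2}e^{-y^2/(2\lambda)}$ and $F_\lambda=F*\varphi_\lambda$, which is an entire function. For real arguments,
$$G_\lambda(\theta^*+\Delta)=\mathbb EXF_\lambda(X'\Delta),$$
and we use this formula as the definition for complex ones. We repeatedly use the bound $\|\mathbb EXU\|\le C(\mathbb E|U|^2)^{1/2}$ for scalar $U$.

**Real time.** The Hessian of $R$ is bounded and Lipschitz. With B2 and convexity, this gives
$$\Delta'\nabla R(\theta^*+\Delta)\ge c\min(\|\Delta\|^2,\|\Delta\|).\tag{B.1}$$
For real $\lambda$ we have $\|G_\lambda+\nabla R\|\le C\lambda$. Hence $\Delta(t)=\mu(t)-\theta^*$ satisfies
$$\tfrac d{dt}\|\Delta\|\le-cA\min(\|\Delta\|,1)+CAe^{-t}.$$
Fix $A$ with $cA\ge2$ and $A/K\ge r+3$. From now on, constants may depend on $A$. The inequality shows that $\|\Delta\|$ is bounded, that it stays below one after a bounded time, and hence that
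$$\|\Delta(t)\|\le Ce^{-t}\qquad(t\ge0).\tag{B.2}$$

**A bound uniform in the argument of $\lambda$.** For real $y$, Taylor's formula gives
$$F_\lambda(y)-F(y)=\int_0^\infty\big(F''(y+u)+F''(y-u)\big)\mathcal K(u)\,du,\qquad\mathcal K(u)=\int_u^\infty(v-u)\varphi_\lambda(v)\,dv .$$
Rotate the inner path to $v=u+xe^{i(\arg\lambda)/2}$, $x\ge0$. On this ray, $\operatorname{Re}(v^2/\lambda)\ge(\sqrt2ux+x^2)/|\lambda|$. Integrating first in $u$ and then in $x$ gives $\int_0^\infty|\mathcal K|\le C|\lambda|$. Therefore
$$|F_\lambda(y)-F(0)-F'(0)y|\le C(|\lambda|+y^2).$$
Apply this with $\lambda-\frac12\operatorname{Re}\lambda$ in place of $\lambda$, and convolve with the real Gaussian of variance $\frac12\operatorname{Re}\lambda$. For complex $y$ we obtain
$$|F_\lambda(y)-F(0)-F'(0)y|\le C(|\lambda|+|y|^2)\exp\big((\operatorname{Im}y)^2/\operatorname{Re}\lambda\big).$$

Now take $y=X'\Delta$, with $\Delta\in\mathbb C^p$ and $\|\Delta\|<c_3\sqrt{\operatorname{Re}\lambda}$. For small $c_3$, the exponential has a bounded fourth moment. Thus $G_\lambda(\theta^*+\Delta)$ is jointly holomorphic on this set, and
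$$G_\lambda(\theta^*+\Delta)=-H\Delta+\mathcal R_\lambda(\Delta),\qquad\|\mathcal R_\lambda(\Delta)\|\le C|\lambda|.\tag{B.3}$$
If $\operatorname{Re}(1/\lambda)>\alpha_0$, then $\operatorname{Re}\lambda>\alpha_0|\lambda|^2$, so (B.3) holds on the ball of radius $c_3\sqrt{\alpha_0}|\lambda|$. On the ball of half this radius, Cauchy's estimate bounds the Lipschitz constant of $\mathcal R_\lambda$ by $C/\sqrt{\alpha_0}$. We take $\alpha_0$ so large that this is at most $1/A$.

**Continuation.** In the variable $t=\log(1/\lambda)$, the required domain is $\{\operatorname{Re}e^t>\alpha_0,\ |\operatorname{Im}t|<\pi/2\}$. It is a union of vertical segments centered on the real axis. Along such a segment $|\lambda|$ is constant, and (2) reads
$$\frac{d\Delta}{d\operatorname{Im}t}=iA\big(-H\Delta+\mathcal R_\lambda(\Delta)\big).$$
Since $H$ is real and symmetric, the linear part preserves the norm. By (B.2) and (B.3), $\|\Delta\|\le C|\lambda|$ as long as the solution stays in the half ball, with $C$ independent of $\alpha_0$. For large $\alpha_0$ it therefore never leaves. Local existence and uniqueness for holomorphic differential equations show that these solutions form one holomorphic function. This proves the first two assertions.

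**Expansion.** Let $\bar F$ be the Taylor polynomial of $F$ at zero of degree $\lceil r\rceil-1$, so that $|F(x)-\bar F(x)|\le C|x|^r$ on $\mathbb R$. Put $\upsilon=|\lambda|/\operatorname{Re}\lambda$.

Completing the square shows that, for complex $y$, the function $x\mapsto|\varphi_\lambda(y-x)|$ equals $\upsilon^{1/2}\exp\big((\operatorname{Im}y)^2/(2\operatorname{Re}\lambda)\big)$ times a normal density. That density has variance $\upsilon|\lambda|$, and its mean has modulus at most $\upsilon|y|$. Consequently, on the set where (B.3) holds,
$$\|G_\lambda(\theta^*+\Delta)-\Gamma(\lambda,\Delta)\|\le C\upsilon^{r+1}|\lambda|^{r/2},\qquad\Gamma(\lambda,\Delta):=\mathbb EX(\bar F*\varphi_\lambda)(X'\Delta).\tag{B.4}$$
The map $\Gamma$ is a polynomial with bounded multilinear coefficients. It has no constant term, and its term that is linear in $\Delta$ and free of $\lambda$ is $-H\Delta$.

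Choose $P(\lambda)=\sum_{j=1}^{\lceil r/2\rceil}P_j\lambda^j$ so that
$$-\lambda\,\frac{dP}{d\lambda}=A\,\Gamma(\lambda,P)+O(|\lambda|^{\lceil r/2\rceil+1}).$$
Matching powers of $\lambda$ expresses $(AH-jI)P_j$ in terms of $P_1,\dots,P_{j-1}$. Since $AH-jI\succeq I$, the coefficients exist and are bounded. After enlarging $\alpha_0$, the value $P(\lambda)$ lies in the half ball.

By (B.3) and (B.4), $E(t)=\Delta(t)-P(e^{-t})$ satisfies
$$\|\dot E+AHE\|\le\|E\|+C\upsilon^{r+1}|\lambda|^{r/2}.$$
On the real axis, $A/K-1>r/2$ gives $\|E\|\le C\lambda^{r/2}$. Along a vertical segment, the linear part preserves the norm, and $\upsilon$ increases with the distance from the axis. Gronwall's inequality over a length of at most $\pi/2$ gives $\|E\|\le C\upsilon^{r+1}|\lambda|^{r/2}$. ∎

## Appendix C. Proof of Theorem 3

We argue along an arbitrary sequence of laws in $\mathcal P$, which gives uniformity. The parameters $\kappa,m,d,\varrho$ stay fixed as $p\to\infty$. Write $\|v\|_\Sigma^2=v'\Sigma v$, and define
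$$h_\lambda(\mu)=-\mathbb EF_\lambda'\big(X'(\mu-\theta^*)\big)\in[0,C],\qquad h_*=-\mathbb EF'(0).$$
For a unit vector $e$, Cauchy–Schwarz gives $1/K\le e'He\le C\sqrt{h_*}$. Since $F'$ is Lipschitz, we conclude that
$$h_*\ge c,\qquad|h_\lambda(\mu)-h_*|\le C\big(\sqrt\lambda+\|\mu-\theta^*\|\big).\tag{C.1}$$
These constants do not depend on $A$, and we require in addition that $Ah_*\ge6K$.

### C.1 Estimation Error Acts as Gaussian Blur

**Lemma 3.** *Fix $\lambda>0$, and let $\mu$ be deterministic and bounded. Let $\zeta$ be a random vector with $\|\mathbb E\zeta\zeta'\|\to0$ and $\mathbb P(\|\zeta\|_\Sigma^2\le\lambda/2)\to1$. Then*
$$\big\|G_{\lambda-\|\zeta\|_\Sigma^2}(\mu+\zeta)-G_\lambda(\mu)+h_\lambda(\mu)\Sigma\zeta\big\|\to0\quad\text{in probability}.$$

*Proof.* By a linear change of variables, take $\Sigma=I$. Work on the event $\|\zeta\|^2\le\lambda/2$. Let $\hat\nu(\xi)=\int e^{-i\xi y}\,d\psi(y)$. Fourier inversion and $\mathbb EX=0$ give
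$$G_{\sigma^2}(\theta)=\int\mathbb E\big[Xe^{i\xi(Y-X'\theta)}\big]\,e^{-\sigma^2\xi^2/2}\,\frac{\hat\nu(\xi)}{2\pi i\xi}\,d\xi.\tag{C.2}$$
For bounded $\theta$, the expectation has norm at most $C|\xi|$, by B2.

For fixed $\xi$ and $v\in\mathbb C^p$, define $\mathcal S(v)=\mathbb E\,e^{i\xi(Y-X'\mu)}e^{X'v-v'v/2}$. The Hermite expansion of $\mathbb E[e^{i\xi(Y-X'\mu)}\mid X]$ gives
$$\mathcal S(v)=\sum_{j\ge0}\frac{\langle T_j,v^{\otimes j}\rangle}{j!},\qquad\sum_j\frac{\|T_j\|_{\mathrm{HS}}^2}{j!}\le1,$$
with deterministic symmetric tensors $T_j$. For $j\ge1$, contracting one index with $\zeta$ gives
$$\mathbb E\|T_j[\zeta]\|_{\mathrm{HS}}^2\le j!\,\|\mathbb E\zeta\zeta'\|\to0.$$
The series for $\mathcal S$ and $\nabla\mathcal S$ converge uniformly on bounded sets, uniformly in $p$. Hence, at $v=-i\xi\zeta$, both $\mathcal S(v)-\mathcal S(0)$ and $\nabla\mathcal S(v)-\nabla\mathcal S(0)$ tend to zero in probability.

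Taking expectations over $(X,Y)$ only, we get
$$e^{\xi^2\|\zeta\|^2/2}\,\mathbb E\big[Xe^{i\xi(Y-X'(\mu+\zeta))}\big]=\nabla\mathcal S(v)+v\mathcal S(v)=\nabla\mathcal S(0)-i\xi\zeta\,\mathcal S(0)+o_P(1).$$
Insert this in (C.2) with $\sigma^2=\lambda-\|\zeta\|^2$. The integrands are bounded by a constant times $e^{-\lambda\xi^2/4}$, so dominated convergence applies. The two terms integrate to $G_\lambda(\mu)$ and $-h_\lambda(\mu)\zeta$. ∎

### C.2 The Local Iterates

**Lemma 4.** *For large $A_1$, small $\varrho$, and $z,\tilde z\in[1.8,2.2]$, the following hold up to terms that vanish as $p\to\infty$:*
$$\|\mathbb E\theta(z)-\Phi(ze^{-T})\|\le C_T\varrho,\qquad\operatorname{tr}\operatorname{Cov}\theta(z)\le C\kappa,\qquad\operatorname{tr}\operatorname{Cov}\big(\theta(z)-\theta(\tilde z)\big)\le C\kappa^{3/2}.$$
*Here $C_T$ may depend on $T$.*

*Proof.* At active steps, define the Euler iterates $\mu_{l+1}=\mu_l+A\varrho\,G_{\lambda_l}(\mu_l)$, starting from zero. For real arguments, $G_\lambda(\theta)$ is bounded and Lipschitz in $(\lambda,\theta)$, uniformly in $p$. Hence $\|\mu_l-\Phi(\lambda_l)\|\le C_T\varrho$ at active steps and at the end.

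For small $\varrho$, (B.2) then gives $\|\mu_l-\theta^*\|\le Ce^{-t_l}$. Put $h_l=h_{\lambda_l}(\mu_l)$. By (C.1), there is a constant $t_*\ge1$, independent of $A_1$, $T$ and $\varrho$, such that
$$\|I-A\varrho h_l\Sigma\|\le\gamma_l,\qquad\gamma_l:=\begin{cases}1,&t_l<t_*,\\1-3\varrho,&t_l\ge t_*.\end{cases}$$

For each of the three iterates, let $N_l$ be the batch mean in step 3 minus its conditional expectation $G_{\sigma^2}(\theta_l)$, given the past and the fourth batch. It is an average of $b_l$ conditionally independent centered vectors, each with covariance at most $\Sigma$ and fourth norm moment $O(p^2)$. A variance calculation gives $\|N_l\|^2\le Kp/b_l+o_P(1)$.

Starting from zero, define at active steps
$$\zeta_{l+1}=(I-A\varrho h_l\Sigma)\zeta_l+A\varrho N_l .$$
The coefficients are deterministic, and the $N_l$ are martingale differences. Thus $\mathbb E\zeta_l=0$ and $\|\mathbb E\zeta_l\zeta_l'\|=O(1/p)$. For the same reason, any bounded deterministic bilinear form in two distinct noise vectors, from different steps or different iterates, is $o_P(1)$. Therefore
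$$\|\zeta_{l+1}\|^2\le\gamma_l\|\zeta_l\|^2+A^2K\varrho\,e^{-t_l}/A_1+o_P(1).$$
The same recursion holds in expectation. It follows that $\|\zeta_l\|^2\le Ce^{-t_l}/A_1+o(1)$, both in probability and in mean, with $C$ independent of $A_1$. Fix $A_1$ so large that $\|\zeta_l\|_\Sigma^2\le\lambda_l/2$ with probability tending to one.

We now show by induction that $\theta_l=\mu_l+\zeta_l+o_P(1)$ for all three iterates. Suppose this holds at step $l$. The three noise vectors are asymptotically $\Sigma$-orthogonal, so $\hat v=\|\zeta_l\|_\Sigma^2+o_P(1)$. Hence $\sigma^2=\lambda_l-\|\zeta_l\|_\Sigma^2+o_P(1)$. The Lipschitz property and Lemma 3 give
$$G_{\sigma^2}(\theta_l)=G_{\lambda_l}(\mu_l)-h_l\Sigma\zeta_l+o_P(1),$$
which completes the step. All fourth moments are bounded uniformly in $p$, so the errors also vanish in $L^2$. Since $e^{-T}=8A_1\kappa$, the first two claims follow.

For the third, mark by tildes the quantities of the run with $\tilde z$. Let $t_l\ge t_*$, so that both runs are active. By (C.1), $|h_l-\tilde h_l|\le Ce^{-t_l/2}$. By B3,
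$$\mathbb E\big[|\psi(\varepsilon^*+x)-\psi(\varepsilon^*)|^2\mid X\big]\le4K|x|.$$
Apply this conditionally to both runs, with $x=\sigma Z-X'(\theta_l-\theta^*)$. The runs share their observations, and $\mathbb Ex^2\le Ce^{-t_l}+o(1)$. Hence
$$\mathbb E\|N_l-\tilde N_l\|^2\le C(p/b_l)e^{-t_l/2}+o(1).$$
Subtracting the two recursions, $D_l=\zeta_l-\tilde\zeta_l$ satisfies
$$\mathbb E\|D_{l+1}\|^2\le(1-3\varrho)\,\mathbb E\|D_l\|^2+C\varrho\,|h_l-\tilde h_l|^2\,\mathbb E\|\tilde\zeta_l\|^2+C\varrho\,e^{-3t_l/2}+o(1).$$
The middle term is at most $C\varrho e^{-2t_l}+o(1)$, and $\mathbb E\|D_l\|^2$ is bounded up to time $t_*$. Iterating gives the bound $Ce^{-3T/2}+o(1)$ at the last step. ∎

### C.3 Extrapolation

**Lemma 5.** *The weights satisfy $\sum_jc_j=1$ and $\sum_j|c_j|\le e^{Cd}$. For every polynomial $g$ of degree at most $d$, $\sum_jc_jg(u_j)=g(1)$. If $g$ is a vector-valued holomorphic function on the unit disc with*
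$$\|g(u)\|\le|1-u|^{r/2}\Big(\frac{|1-u|}{1-|u|}\Big)^{r+1},$$
*then $\|\sum_jc_jg(u_j)\|\le Cd^{-r/2}$.*

*Proof.* Let $\mathcal Ig$ be the interpolating polynomial at the nodes, so that $\sum_jc_jg(u_j)=\Lambda\mathcal Ig$. This gives the statement on polynomials, and in particular $\sum_jc_j=1$. Cauchy's estimate gives
$$\|\Lambda g\|\le2\cdot100^d\sup_{|u|=0.1}\|g(u)\|.\tag{C.3}$$
On this circle,
$$|\ell_j(u)|\le\frac{(8d)^{8d}}{j!\,(8d-j)!}\le e^{8d}\binom{8d}j,$$
which bounds the weights.

Now let $g$ be as in the last statement. It is bounded by $C$ on $|u|=1/2$. Hermite's remainder formula on that contour gives $\|g-\mathcal Ig\|\le C2^{-8d}$ on $|u|=0.1$. By (C.3), $\|\Lambda g-\Lambda\mathcal Ig\|\le C(100/256)^d$. Finally,
$$\Lambda g=\frac1{2\pi}\int_{-\pi}^{\pi}g(e^{-1/d+i\phi})\,\mathcal K_d(\phi)\,d\phi,\qquad\mathcal K_d(\phi)=\sum_{j\in\mathbb Z}\chi(j/d)\,e^{j/d}e^{-ij\phi}.$$
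Since $\chi(x)e^x$ is smooth and compactly supported, summation by parts gives $|\mathcal K_d(\phi)|\le C_bd\,(1+d|\phi|)^{-b}$ for every $b$. On the contour, $\|g\|\le Cd^{-r/2}(1+d|\phi|)^{3r/2+1}$. Taking $b$ large gives $\|\Lambda g\|\le Cd^{-r/2}$. ∎

### C.4 Completing the Proof

Choose $\kappa_0$ so small that $e^T\ge4\alpha_0$. Then $\lambda=2e^{-T}(1-u)$ maps the unit disc into the domain of Proposition 1, and
$$|\lambda|/\operatorname{Re}\lambda\le|1-u|/(1-|u|).$$
The polynomial $\theta^*+P(\lambda)$ has degree at most $d$ in $u$, and equals $\theta^*$ at $u=1$. By Proposition 1 and Lemma 5,
$$\Big\|\sum_jc_j\,\Phi\big(2e^{-T}(1-u_j)\big)-\theta^*\Big\|\le C(\kappa/d)^{r/2}.$$
By Lemma 4, the same bound holds for $\limsup\|\mathbb E\tilde\theta-\theta^*\|$ once $\varrho$ is small.

For the variance, write $\tilde\theta=\theta(2)+\sum_jc_j\big(\theta(2-2u_j)-\theta(2)\big)$. Lemmas 4 and 5 give
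$$\limsup\operatorname{tr}\operatorname{Cov}\tilde\theta\le C\big(\kappa+e^{Cd}\kappa^{3/2}\big).$$
Averaging $m$ independent copies preserves the bias and divides the variance by $m$. ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

**Lower bound.** By A2 and Leibniz's rule, $(\psi\varphi)^{(k)}$ is a finite real measure with an atom. By Wiener's lemma, the mean square of its Fourier transform over $[\Omega,2\Omega]$ converges, as $\Omega\to\infty$, to the sum of the squared masses of its atoms. Hence, for every large $\Omega$, some $\omega\in[\Omega,2\Omega]$ has $a(\omega)\ge c\omega^{-k}$.

Take $\Omega^2=C\kappa^{-1}\log(em/\kappa)$ with $C$ large. The conditions of Theorem 2 then hold for all large $p$, and its conclusion gives $\liminf\mathcal E\ge c\rho(\kappa,m)$.

**Upper bound.** Let $x=m/\kappa$ and $d=\max(\lceil r\rceil,\lfloor c\log(ex)\rfloor)$. For small $c$, the middle term in Theorem 3 is at most $Cx^{1/(8r)-1}\kappa^{1/2}$. If $x\le\kappa^{-4r}$, this is at most $C/x=C\kappa/m$. Otherwise it is at most
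$$Cx^{-1/2}\le C\kappa^rx^{-1/4}\le C\big(\kappa/\log(ex)\big)^r .$$
Thus the limiting MSE is at most $C\rho(\kappa,m)$.

It remains to quantize. Since $B/p\to\infty$, a net of $2^B$ points can cover a ball whose radius tends to infinity, with a mesh that tends to zero. As $\mathbb E\|\tilde\theta\|^4$ is bounded in $p$, rounding to this net causes an error that vanishes in $L^2$. ∎

**Corollary 1.** For large $\omega$, take $m=\lfloor\kappa\exp(\kappa\omega^2/(2C_0)-1)\rfloor$. Theorem 2 applies for all large $p$. With the assumed decay, it gives $a(\omega)=O(e^{-b\omega^2})$ for some $b>0$. Thus the Fourier transform of $\psi\varphi$ has Gaussian decay, and $\psi\varphi$ agrees almost everywhere with an entire function. Since $\varphi$ is entire and has no zeros, $\psi$ and $f$ extend to entire functions. ∎

## References

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

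Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *JASA* 83.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, X., Liu, W. and Zhang, Y. (2019). Quantile regression under memory constraint. *Ann. Statist.* 47.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *JASA* 89.

Dobriban, E. and Sheng, Y. (2021). Distributed linear regression by averaging. *Ann. Statist.* 49.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166.

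Duchi, J. C., Jordan, M. I., Wainwright, M. J. and Zhang, Y. (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *JMLR* 19.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

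Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS* 113.

Rosenblatt, J. D. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference* 5. arXiv:1407.2724.

Saad, D. and Solla, S. A. (1995). On-line learning in soft committee machines. *Phys. Rev. E* 52.

Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2019). One-shot federated learning: theoretical limits and algorithms to achieve them. arXiv:1905.04634.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *Ann. Statist.* 47.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *JMLR* 14.
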